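\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\def\bR{\mathbb{R}}\def\bN{\mathbb{N}}\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}\def\bQ{\mathbb{Q}}
\def\F{\mathcal{F}}\def\cM{\mathcal{M}}\def\cC{\mathcal{C}}
\def\sN{\mathsf{N}}\def\eps{\varepsilon}

\begin{document}
\title{Ergodic BSDEs with jumps and the memory of the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether jumps in the forward equation can destroy the ergodic value of a BSDE, and how much continuity of the driver prevents this. The drivers are Hamiltonians of bounded, time-periodic control problems or games, whose coefficients have modulus of continuity $(\log 1/r)^{-a}$ in the state. For every exponentially stable periodic Ornstein--Uhlenbeck equation with square integrable L\'evy noise in a Hilbert space, the ergodic value exists when $a>1/2$, and the ergodic BSDE is solvable when $a>1$. For the heat equation on an interval we find three different critical exponents for the existence of the value. The exponent is $0$ for every trace-class Wiener noise, and $1/2$ for a suitable jump diffusion. It is $1/6$ for Poisson kicks of one fixed shape whose Fourier coefficients are not too small.
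\end{abstract}

\section{Introduction}

Average-cost control rests on the premise that the initial state is forgotten. If $u_T(x)$ is the optimal cost over $[0,T]$, then $u_T(x)/T$ should tend to a number $\lambda$ independent of $x$, the \emph{ergodic value}. Fuhrman, Hu and Tessitore \cite{FHT} made $\lambda$ part of the solution of an ergodic BSDE (EBSDE). Cohen and Fedyashov \cite{CF} brought jumps and periodic coefficients into this theory. Their forward process $X$ is of Ornstein--Uhlenbeck type, with L\'evy noise in a Hilbert space $H$, and the backward equation has the form
\begin{equation}\label{EBSDE}
Y_t=Y_T+\int_t^T[f(u,X_u,Z_u)-\lambda]\,du-\int_t^TZ^W_u\,dW_u-\int_t^T\!\!\int Z^N_u(\xi)\,\tilde N(du,d\xi),
\end{equation}
where $Z=(Z^W,Z^N)$.

Existence results usually obtain forgetting in one of two ways. The first combines dissipativity with a driver that is Lipschitz in the state \cite{FHT,GT}; a recent path-dependent version is \cite{LLT}. The second uses a Wiener noise rich enough to absorb an arbitrary bounded drift by a change of measure \cite{DHT,CF}. The jumps then take no active part in the coupling. In infinite dimensions, however, the Wiener part of an $H$-valued L\'evy process has trace-class covariance, and cannot absorb an arbitrary drift. This suggests a question. \emph{Can the jumps themselves destroy the ergodic value, and what regularity of $f$ in $x$ prevents them from doing so?}

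We consider Hamiltonians of bounded control problems and games (Assumption \ref{A2}), and measure their regularity in the scale
\[
\rho_a(r)=\big(\log(e+1/r)\big)^{-a},\qquad a>0.
\]
Let the \emph{critical exponent} of a forward equation be the infimum of those $a$ for which every such driver, with modulus a multiple of $\rho_a$, has an ergodic value. For exponentially stable periodic Ornstein--Uhlenbeck equations with square integrable L\'evy noise, we show that this exponent is at most $1/2$, and that a Dini modulus makes \eqref{EBSDE} solvable (Theorem \ref{Tgen}). No nondegeneracy is needed. For the Dirichlet heat equation on $(0,\pi)$ we obtain the following exact values.
\begin{center}
\begin{tabular}{lcl}
Noise & Exponent & Theorems\\ \hline
any trace-class Wiener process & $0$ & \ref{Twiener}\\
Poisson kicks of one shape $b$, with $|b_k|\ge ce^{-k^3}$ & $1/6$ & \ref{Tkick}, \ref{Tsixth}\\
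a suitable Wiener plus compound Poisson process & $1/2$ & \ref{Tgen}, \ref{Thalf}
\end{tabular}
\end{center}
Here $b_k$ are the Fourier coefficients of $b$. In particular, forcing in the direction $b$ by a Brownian motion and by a compensated Poisson process gives different answers, although the covariances agree.

The exponent $1/6$ is the main result. Its source is that the temperature profile, known to precision $e^{-m^3}$, remembers about $m$ kicks. We prove both that these kicks can be recovered and that an earlier discrepancy can be hidden in their arrival times. The second statement has to hold under every bounded adapted intensity, since optimal controls need not be continuous. It is obtained from an oscillatory integral estimate in dimension $m$.

The closest earlier results concern $g$-measures, that is, uncontrolled chains with infinite memory. Johansson, \"Oberg and Pollicott \cite{JOP} proved uniqueness when the variations are $o(n^{-1/2})$, and Berger, Conache, Johansson and \"Oberg \cite{BCJO} reached a small multiple of $n^{-1/2}$. Bramson and Kalikow \cite{BK} found the first example of non-uniqueness, which Stenflo \cite{St} transferred to contractive iterated function systems. Berger, Hoffman and Sidoravicius \cite{BHS} showed that the power $1/2$ is sharp. We borrow the coupling over geometrically growing blocks from \cite{JOP,BCJO}, and the hierarchy of majority votes from \cite{BK,BHS}. Theorem \ref{Tgen}(i) is a counterpart of \cite{JOP} for controls and games. For a $g$-measure the state is the past itself, so the loss of information behind the exponents $0$ and $1/6$ does not arise. Dini conditions are classical for contracting linear problems; see \cite{Qi} for a recent sharp result.

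Section 2 fixes the assumptions. Section 3 contains the two estimates for the kicked heat equation. Section 4 treats the backward equations and proves the existence results, and Section 5 constructs the drivers that show their sharpness.

\section{Notation and general assumptions}

Let $H$ be a separable real Hilbert space and let
\[
L_t=Q^{1/2}W_t+\int_0^t\!\!\int\xi\,\tilde N(du,d\xi).
\]
Here $W$ is a cylindrical Wiener process, $Q\ge0$ has finite trace, and $N$ is an independent Poisson random measure whose L\'evy measure satisfies $\int\|\xi\|^2\nu(d\xi)<\infty$. The filtration is generated by $W$ and $N$. We omit $W$ when $Q=0$, and $N$ when $\nu=0$. For $Z$ with values in $H\times L^2(\nu)$, we write $\int Z\,d\cM$ for the sum of the two stochastic integrals in \eqref{EBSDE}.

\begin{assumption}\label{A1}
The process $X^{s,x}$ is a predictable version of the mild solution of
\[
dX_t=(A(t)X_t+F(t))\,dt+G(t)\,dL_t,\qquad X_s=x.
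\]
The operators $A(t)$ generate a strongly continuous evolution family with $\|U(t,s)\|\le Me^{-\mu(t-s)}$, $\mu>0$. The maps $F,G$ are bounded and measurable, and $A,F,G$ are $T^*$-periodic.
\end{assumption}

For a constant $K>1$, let $\Theta$ be the set of $(\beta,\gamma)\in H\times L^2(\nu)$ with
\[
\|\beta\|\le K,\qquad -(1-K^{-1})(1\wedge\|\xi\|)\le\gamma(\xi)\le(K-1)(1\wedge\|\xi\|).
\]

\begin{assumption}\label{A2}
For some $K$, the driver has the form
\[
f(t,x,z)=\inf_{i\in\bN}\sup_{j\in\bN}\big\{c_{ij}(t,x)+\langle\theta_{ij}(t,x),z\rangle\big\},
\]
where $c_{ij}$ and $\theta_{ij}$ are Borel and $T^*$-periodic in $t$, with values in $[-K,K]$ and $\Theta$. For all $i,j,t,x,y$,
\[
|c_{ij}(t,x)-c_{ij}(t,y)|+\|\theta_{ij}(t,x)-\theta_{ij}(t,y)\|\le\rho(\|x-y\|),
\]
where $\rho$ is bounded and nondecreasing, and $\rho(0+)=0$. We call $\rho$ a modulus of $f$.
\end{assumption}

These assumptions are in force throughout. They allow state-dependent control of the jump intensity and of the drift along the Wiener noise.

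\begin{definition}
Let $u_T(x)$ be the initial value of the BSDE on $[0,T]$ with driver $f(t,X^{0,x}_t,\cdot)$ and terminal value $0$. The driver has \emph{ergodic value} $\lambda$ if $u_T(x)/T\to\lambda$ for all $x\in H$. The EBSDE is \emph{solvable} if, for one $\lambda$ and every $x$, equation \eqref{EBSDE} has a solution that is square integrable on bounded intervals and satisfies $|Y_t|\le c_x(1+\|X^{0,x}_t\|^2)$.
\end{definition}

We use the standard existence, stability and Markov properties of Lipschitz BSDEs with jumps, and Girsanov's theorem; see \cite{CE}. A predictable $\Theta$-valued process $\theta=(\beta,\gamma)$ defines an \emph{admissible} measure $\bQ^\theta$ on each $\F_t$, with density $\Lambda_t=\mathcal E(\int\theta\,d\cM)_t$ and expectation $\bE^\theta$. We have $\bE[(\Lambda_{t+1}/\Lambda_t)^2|\F_t]\le C$. Under $\bQ^\theta$, the process $W$ has drift $\beta$ and $N$ has intensity $(1+\gamma)\nu$. Also, $\int Z\,d\cM-\int\langle\theta,Z\rangle dt$ is a $\bQ^\theta$-martingale whenever $Z$ is square integrable under $\bP$.

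The \emph{overlap} $\ov(m,m')$ of two finite measures is the mass of $m\wedge m'$. For probability measures with relative entropy $\Ent$, the inequalities of Pinsker and Bretagnolle--Huber give
\begin{equation}\label{ov}
\ov\ge\max\big\{1-\sqrt{\Ent},\ \tfrac12e^{-\Ent}\big\}.
\end{equation}
Since $g\log(g/g')-g+g'\le(g-g')^2/g'$ and $1+\gamma\ge1/K$, on $[s,t]$ we have
\begin{equation}\label{ent}
\Ent(\bQ^\theta|\bQ^{\theta'})\le K\,\bE^\theta\int_s^t\|\theta_u-\theta'_u\|^2du.
\end{equation}
Constants $C$ may change from line to line. They depend on the data, but not on the discount rate, the starting point, the admissible measure or the scale parameters $m,n,k$.

\begin{lemma}\label{Lpair}
Let $X,X',Z,Z'$ be predictable and let $\eps>0$. There are predictable processes $c,c'$ in $[-K,K]$ and $\theta,\theta'$ in $\Theta$ such that
\begin{gather*}
f(t,X_t,Z_t)\le c_t+\langle\theta_t,Z_t\rangle+\eps,\qquad
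f(t,X'_t,Z'_t)\ge c'_t+\langle\theta'_t,Z'_t\rangle-\eps,\\
|c_t-c'_t|+\|\theta_t-\theta'_t\|\le\rho(\|X_t-X'_t\|).
\end{gather*}
\end{lemma}

\begin{proof}
Take the first $i$ that is $\eps$-optimal for $(X'_t,Z'_t)$. Given this $i$, take the first $j$ that is $\eps$-optimal for $(X_t,Z_t)$. Evaluate $c_{ij}$ and $\theta_{ij}$ at $X_t$ and at $X'_t$.
\end{proof}

\section{The forward SDE}

\subsection{Context}

We have $X^{s,x}_t-X^{s,y}_t=U(t,s)(x-y)$. Under an admissible measure, $L$ is the sum of a bounded drift and a martingale whose predictable quadratic variation grows at a bounded rate. Hence
\begin{equation}\label{mom}
\big(\bE^\theta\|X^{s,x}_t\|^2\big)^{1/2}\le Me^{-\mu(t-s)}\|x\|+C.
\end{equation}

\begin{remark}\label{Rsolv}
Suppose the EBSDE is solvable. Compare its solution with the one defining $u_T$, using Lemma \ref{Lpair} with $X=X'$ in both orders. By \eqref{mom}, $u_T(x)-\lambda T$ is bounded in $T$. In particular $\lambda$ is the ergodic value.
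\end{remark}

By the \emph{heat equation} we mean the case where $Ae_k=-k^2e_k$ in an orthonormal basis $(e_k)_{k\ge1}$, $G=I$, and $F$ is constant. Its drivers may have any period. The \emph{kicked heat equation} is the case
\[
Q=0,\qquad\nu=\delta_b,\qquad F=b,\qquad\text{where } b\in H,\quad |b_k|\ge ce^{-k^3}\text{ for some }c>0.
\]
Writing $\tau_1<\tau_2<\dots$ for the jump times, we then have
\[
X^{0,x}_t=e^{tA}x+\sum_{\tau_i\le t}e^{(t-\tau_i)A}b.
\]
Under an admissible measure the kicks have intensity in $[1/K,K]$. Both estimates of this section rely on the following fact.

\begin{lemma}\label{Lpoly}
Let $0\le d_0<\dots<d_J$ be integers and let $z_1,\dots,z_J>0$ be distinct. The span of $z^{d_0},\dots,z^{d_J}$ contains a polynomial
\[
P(z)=S(z)\prod_{j=1}^J(z-z_j),
\]
where $S$ has nonnegative coefficients, $S(1)=1$, and all powers in $S$ lie between $d_0$ and $d_J$. The absolute values of the coefficients of $P$ sum to at most $\prod_j(1+z_j)$.
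\end{lemma}

\begin{proof}
Put $z_0=z$. Up to sign, $\det(z_i^{d_k})_{0\le i,k\le J}$ is the Vandermonde determinant times a Schur polynomial, which is nonzero and has nonnegative coefficients. Normalise it. The determinant is divisible by $z^{d_0}$ and has degree at most $d_J$ in $z$, so the same is true of $S$.
\end{proof}

\subsection{Coupling estimate}

We show that a discrepancy of size $e^{-Cm^3}$ in the first $m$ modes can be removed in time $O(m)$, with a probability that depends neither on $m$ nor on the intensity. Coupling the low modes \cite{KS} and obtaining regularity from jump times \cite{Ku} are familiar ideas. The point here is the uniformity.

\begin{theorem}\label{Tmask}
Let $T=2Km$, $\varphi(t)=(e^{k^2t})_{k\le m}\in\bR^m$ and $\Phi=\sum_{\tau_i\le T+1}\varphi(\tau_i)$. There are $C_*,\pi_*>0$, depending only on $K$, such that the following holds for all large $m$. Under every admissible measure $\bQ$ for the kicked heat equation, and for every $w\in\bR^m$ with $\|w\|\le e^{-C_*m^3}$, the laws of $\Phi$ and $\Phi+w$ have overlap at least $\pi_*$.
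\end{theorem}

\begin{proof}
The first $m$ kicks will produce a density, possibly very rough, and one last kick will smooth it.

\textbf{Step 1: reduction.} Put $\tau_0=0$. Let $E$ be the event that $[0,T]$ contains between $m+1$ and $3K^2m$ kicks, and that $\tau_{i+1}-\tau_i\ge m^{-2}$ for $0\le i\le m$. The number of kicks lies stochastically between Poisson variables of means $2m$ and $2K^2m$. A short gap occurs with probability at most $K(m+1)/m^2$. So $\bQ(E)\ge1/2$ for large $m$. On $E$ we have $\Lambda_T\le K^{3K^2m}e^T\le e^{Cm}$.

Let $q$ be the image of $\bQ(\cdot\cap E)$ under $\sum_{\tau_i\le T}\varphi(\tau_i)$. Let $\kappa$ be the image under $\varphi$ of Lebesgue measure on $[T,T+1]$. Given $\F_T$, the density for exactly one kick in $(T,T+1]$, at a given time, is at least $K^{-1}e^{-K}$. Hence the law of $\Phi$ dominates $K^{-1}e^{-K}\,q*\kappa$. Write $\Delta_wg=g-g(\cdot-w)$. It suffices to prove
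\begin{equation}\label{goal}
\|\Delta_w(q*\kappa)\|_{L^1}\le1/2,
\end{equation}
for then we may take $\pi_*=K^{-1}e^{-K}/4$.

Condition under $\bP$ on $\tau_{m+1},\tau_{m+2},\dots$, with $\tau_{m+1}\le T$. Then $\tau=(\tau_1,\dots,\tau_m)$ is uniform on a simplex $\Sigma$. Up to a translation, the conditional version of $q$ is the image under
\[
\Psi(\tau)=\sum_{i\le m}\varphi(\tau_i)
\]
of a measure with density at most $e^{Cm}/|\Sigma|$, carried by the set $\Sigma_0$ where all $m+1$ gaps are at least $m^{-2}$. By convexity it is enough to prove \eqref{goal} for this version.

\textbf{Step 2: localisation.} Suppose all gaps are at least $m^{-2}/2$, and put $z_i=e^{\tau_i}\in[1,e^T]$. Then $D\Psi=(k^2z_i^{k^2})_{k,i}$. The $i$th row of its inverse is $(a_k/k^2)_k$, where $\sum_{k\le m}a_kz^{k^2}$ equals $1$ at $z_i$ and vanishes at the other $z_j$. This polynomial is $P/P(z_i)$, with $P$ from Lemma \ref{Lpoly}. The coefficients of $P$ are bounded by $(1+e^T)^m$, and $|P(z_i)|\ge(2m^2)^{-m}$ because $S(z_i)\ge1$. Bounding the second derivatives directly, we get
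\[
\|(D\Psi)^{-1}\|+\|D^2\Psi\|\le e^{Cm^3}.
\]

Take a grid of side $e^{-C_1m^3}$. For each cube $R$ meeting $\Sigma_0$, let $\tau_R$ be its centre and $2R$ the concentric cube of twice the side. If $C_1$ is large, then on $2R$ all gaps are at least $m^{-2}/2$ and
\[
\|D\Psi(\tau_R)^{-1}D\Psi-I\|\le1/(10m).
\]
So $\Psi$ is injective on $2R$, and its Jacobian is within a factor $2$ of $J_R=|\det D\Psi(\tau_R)|$. By the inverse function theorem, $\Psi(2R)$ contains the $\ell$-neighbourhood of $\Psi(R)$, where $\ell=e^{-C_2m^3}$.

The part $q_R$ of $q$ coming from $R$ has density at most $2e^{Cm}/(|\Sigma|J_R)$, while $|\Psi(2R)|\le2^{m+1}J_R|R|$. The cubes are disjoint subsets of $\Sigma$, so
\begin{equation}\label{loc}
\sum_R|\Psi(2R)|^{1/2}\|q_R\|_{L^2}\le\sum_R|\Psi(2R)|\,\|q_R\|_{L^\infty}\le e^{C_0m}.
\end{equation}

Next divide $[T,T+1]$ into at most $e^{C_3m^3}$ equal intervals $I$, on each of which $\varphi$ varies by at most $\ell/2$. Let $\kappa_I$ be the image under $\varphi$ of the uniform law on $I$, so that $\kappa$ is the average of the $\kappa_I$. If $\|w\|<\ell/2$, then $\Delta_w(q_R*\kappa_I)$ is supported in a translate of $\Psi(2R)$. The Cauchy--Schwarz inequality, Plancherel's theorem and \eqref{loc} give
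\begin{equation}\label{planch}
\|\Delta_w(q*\kappa)\|_{L^1}\le e^{C_0m}\,\Xi^{1/2},\qquad
\Xi=\sup_{\zeta\ne0}|1-e^{i\langle\zeta,w\rangle}|^2\operatorname*{avg}_I|\hat\kappa_I(\zeta)|^2.
\end{equation}

\textbf{Step 3: oscillation.} Put $\eta=e^{-3C_0m}$. The function $h(t)=\langle\zeta,\varphi'(t)\rangle$ is a polynomial of degree at most $m^2$ in $e^{t-T}\in[1,e]$. One of its coefficients has absolute value at least $\|\zeta\|/\sqrt m$. By the Remez inequality \cite{BE}, the coefficients of a polynomial of degree $d$ are at most $(C/\eta)^d$ times its supremum norm on any subset of $[1,e]$ of measure $\eta$. For a suitable $C_4$, therefore, the set
\[
B=\{t\in[T,T+1]:|h(t)|\le e^{-C_4m^3}\|\zeta\|\}
\]
has measure at most $\eta$. Its complement consists of at most $4m^2$ intervals on which $h$ is monotone. Van der Corput's first derivative test on these intervals yields
\[
|\hat\kappa_I(\zeta)|\le\frac{|I\cap B|}{|I|}+\frac{Cm^2e^{C_4m^3}}{|I|\,\|\zeta\|}.
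\]
Since $|\hat\kappa_I|\le1$, the average in \eqref{planch} is at most $\eta+e^{Cm^3}/\|\zeta\|$. Also $|1-e^{i\langle\zeta,w\rangle}|^2\le\min(4,2\|\zeta\|\|w\|)$. Thus $\Xi\le4e^{-3C_0m}+e^{Cm^3}\|w\|$, and \eqref{goal} follows when $C_*$ and $m$ are large.
\end{proof}

\subsection{Recovering the kicks}

Describe a history of kicks by their ages $u_i\ge0$, or by the counting function $\sN(u)=\#\{i:u_i\le u\}$. The resulting state is $x(\sN)=\sum_ie^{u_iA}b$. Let $\cC_n$ be the set of histories with $\sN(u)\le2(n+u)$ for all $u\ge0$.

\begin{theorem}\label{Tread}
For the kicked heat equation, all large integers $n$ and all $\sN,\sN'\in\cC_n$,
\[
\|x(\sN)-x(\sN')\|\le e^{-2400n^3}\quad\Longrightarrow\quad\int_0^n|\sN-\sN'|\,du\le e^{-n/2}.
\]
\end{theorem}

\begin{proof}
Let $D=\sN-\sN'$. The $k$th coordinate of $x(\sN)-x(\sN')$ is $b_kk^2\int_0^\infty e^{-k^2u}D(u)du$. As $13^3=2197$, this gives
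\begin{equation}\label{moments}
\Big|\int_0^\infty e^{-k^2u}D(u)\,du\Big|\le Ce^{-203n^3},\qquad k\le13n.
\end{equation}
The step function $D$ has at most $12n$ jumps in $[0,2n]$. So there are distinct points $t_1,\dots,t_J\in[0,2n]$, with $J\le12n$, such that $D(u)\prod_j(e^{-u}-e^{-t_j})$ has constant sign on $[0,2n]$.

Take $P$ and $S$ from Lemma \ref{Lpoly}, with zeros $e^{-t_j}$ and exponents $n^2,(n+1)^2,\dots,(n+J)^2$. Put $S_0=S(e^{-n})$, so that $S_0\ge e^{-169n^3}$. For $u\ge n$ we have $|P(e^{-u})|\le S_0e^{-n^2(u-n)}$. Using the constant sign and \eqref{moments},
\[
\int_0^{2n}|P(e^{-u})D(u)|\,du\le C2^{12n}e^{-203n^3}+S_0\int_{2n}^\infty2(n+u)e^{-n^2(u-n)}du\le2S_0e^{-n^3}.
\]
If $u\in[0,n]$ is at distance at least $e^{-n}$ from every $t_j$, then $|e^{-u}-e^{-t_j}|\ge e^{-3n}$, and so $|P(e^{-u})|\ge S_0e^{-36n^2}$. The rest of $[0,n]$ has measure at most $24ne^{-n}$, and there $|D|\le4n$. Hence
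\[
\int_0^n|D|\,du\le2e^{36n^2-n^3}+96n^2e^{-n}\le e^{-n/2}.\qedhere
\]
\end{proof}

\section{Backward SDEs}

\subsection{Infinite horizon BSDEs}

We return to a general forward equation. For $0<\alpha\le1$, the discounted BSDE
\[
dY_t=\big(\alpha Y_t-f(t,X^{s,x}_t,Z_t)\big)dt+Z_t\,d\cM_t,\qquad t\ge s,
\]
has a unique bounded solution, and $|Y|\le K/\alpha$. This is proved in \cite[Section 4.1]{CF}, by an argument that needs no nondegeneracy. We have $Y_t=v^\alpha(t,X^{s,x}_t)$, where $v^\alpha$ is $T^*$-periodic in $t$ and continuous in $x$.

Let $\sd(t,x)$ be the standard deviation of $v^\alpha(t+1,X^{t,x}_{t+1})$ under $\bP$, and set
\[
S_\alpha=\sup_{t,x}\big(\sd(t,x)-M\|x\|\big)^+,\qquad
\Omega_\alpha(r)=\sum_{k\ge0}e^{-\alpha k}\rho(Me^{-\mu k}r).
\]
Given $s,x,y$, write $X=X^{s,x}$ and $X'=X^{s,y}$. Let $\theta,\theta'$ come from Lemma \ref{Lpair}, applied to the two discounted solutions with some $\eps\le1$. By \eqref{ent}, on $[s,t]$,
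\begin{equation}\label{ent2}
\Ent(\bQ^\theta|\bQ^{\theta'})\le K\int_s^t\rho\big(\|U(u,s)(x-y)\|\big)^2du.
\end{equation}

\begin{lemma}\label{Ldisc}
With this notation, for $t\ge s$,
\begin{gather}
v^\alpha(s,x)\le\bE^\theta v^\alpha(t,X_t)+C(t-s),\qquad
v^\alpha(s,y)\ge\bE^{\theta'}v^\alpha(t,X'_t)-C(t-s),\label{drift}\\
v^\alpha(s,x)-v^\alpha(s,y)\le C\alpha^{-3/2}\rho(M\|x-y\|),\label{crude}\\
v^\alpha(s,x)-v^\alpha(s,y)\le C(1+S_\alpha+\|x\|)\,\Omega_\alpha(\|x-y\|).\label{fine}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{drift}, change measure and use $|\alpha Y|\le K$. Doing the same with discounting gives
\[
v^\alpha(s,x)-v^\alpha(s,y)\le\int_s^\infty e^{-\alpha(t-s)}\big(\bE^\theta c_t-\bE^{\theta'}c'_t+2\eps\big)dt.
\]
By \eqref{ov} and \eqref{ent2}, $\bE^\theta c_t-\bE^{\theta'}c'_t\le C(1+\sqrt{t-s})\rho(M\|x-y\|)$. Letting $\eps\to0$ proves \eqref{crude}.

The difference of the two drivers is at most
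\[
\rho(\|X_t-X'_t\|)(1+\|Z_t\|)+\langle\theta'_t,Z_t-Z'_t\rangle+2\eps.
\]
Consequently
\[
v^\alpha(s,x)-v^\alpha(s,y)\le\int_s^\infty e^{-\alpha(t-s)}\Big(\rho\big(Me^{-\mu(t-s)}\|x-y\|\big)\big(1+\bE^{\theta'}\|Z_t\|\big)+2\eps\Big)dt.
\]
On $[t,t+1]$, the process $Y-\bE[Y_{t+1}|\F_t]$ solves a BSDE whose generator is bounded by $C(1+\|Z\|)$. The usual energy estimate and the Cauchy--Schwarz inequality give
\[
\bE^{\theta'}\Big[\int_t^{t+1}\|Z_u\|du\,\Big|\,\F_t\Big]\le C\,\bE\Big[\int_t^{t+1}\|Z_u\|^2du\,\Big|\,\F_t\Big]^{1/2}\le C(1+\sd(t,X_t)).
\]
Summing over $t=s+k$, using \eqref{mom} and letting $\eps\to0$ gives \eqref{fine}.
\end{proof}

Our strategy is to bring a point where $v^\alpha$ is nearly maximal close to one where it is nearly minimal. Define
\begin{gather*}
\overline v=\sup_{t,x}\big(v^\alpha(t,x)-\|x\|\big),\qquad
\underline v=\inf_{t,x}\big(v^\alpha(t,x)+\|x\|\big),\qquad O_\alpha=\overline v-\underline v\ge0,\\
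d^+(t,x)=\overline v+\|x\|-v^\alpha(t,x),\qquad d^-(t,x)=v^\alpha(t,x)+\|x\|-\underline v,\\
\Gamma_\alpha(r)=\inf\{d^+(s,x)+d^-(s,y):s\ge0,\ \|x-y\|\le r\},\qquad\Gamma(r)=\sup_{0<\alpha\le1}\Gamma_\alpha(r).
\end{gather*}
The functions $d^\pm$ are nonnegative and $\Gamma$ is nonincreasing. We also have $|v^\alpha(t,x)-\underline v|\le O_\alpha+\|x\|$, and
\begin{equation}\label{osc}
O_\alpha\le d^+(s,x)+d^-(s,y)+v^\alpha(s,x)-v^\alpha(s,y).
\end{equation}
Fix $t_0\ge1$ with $Me^{-\mu t_0}\le1/2$.

\begin{lemma}\label{Ldouble}
We have $d^\pm(t,x)\ge\|x\|/2-C$. If $t-s\ge t_0$, then
\begin{equation}\label{dd}
\bE^\theta d^+(t,X_t)\le d^+(s,x)+C(t-s),\qquad\bE^{\theta'}d^-(t,X'_t)\le d^-(s,y)+C(t-s).
\end{equation}
If moreover $\pi$ is the overlap of $\bQ^\theta$ and $\bQ^{\theta'}$ on $[s,t]$, then
\begin{equation}\label{step}
\pi\,\Gamma_\alpha\big(\|U(t,s)(x-y)\|\big)\le d^+(s,x)+d^-(s,y)+C(t-s).
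\end{equation}
Finally, $\Gamma(r)<\infty$ for every $r>0$.
\end{lemma}

\begin{proof}
By \eqref{drift} with $t=s+t_0$ and \eqref{mom}, $v^\alpha(s,x)\le\overline v+\|x\|/2+C$. This is the lower bound for $d^+$, and $d^-$ is symmetric. The same two estimates give \eqref{dd}. For \eqref{step}, integrate the inequality
\[
\Gamma_\alpha\big(\|U(t,s)(x-y)\|\big)\le d^+(t,X_t)+d^-(t,X'_t)
\]
against $\bQ^\theta\wedge\bQ^{\theta'}$.

By periodicity, each of $d^+$ and $d^-$ is at most $1$ somewhere in $[0,T^*]\times H$. By \eqref{dd}, at time $s=T^*+t_0$ there are $x,y$ with $d^+(s,x)+d^-(s,y)\le C$, and hence $\|x\|+\|y\|\le C$. Apply \eqref{step} over a time depending only on $r$. The overlap is bounded below by \eqref{ov} and \eqref{ent2}, so $\Gamma(r)<\infty$.
\end{proof}

\begin{proposition}\label{Pcrit}
If $\alpha O_\alpha\to0$ as $\alpha\to0$, then $f$ has an ergodic value. This holds whenever there are $r_n>0$ with
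\[
\Gamma(r_n)=O(n)\qquad\text{and}\qquad\sqrt n\,\rho(Mr_n)\to0.
\]
\end{proposition}

\begin{proof}
Compare the discounted solution with the solution defining $u_T(x)$, using Lemma \ref{Lpair} with $X=X'$ in both orders. Since $|v^\alpha(t,X_t)-\underline v|\le O_\alpha+\|X_t\|$, we obtain
\[
|u_T(x)-\alpha\underline v\,T|\le C(1+O_\alpha+\|x\|)(1+\alpha T).
\]
So every limit point of $u_T(x)/T$ is within $C\alpha(1+O_\alpha+\|x\|)$ of $\alpha\underline v$, which does not depend on $x$. Letting $\alpha\to0$ proves the first claim.

For the second, \eqref{osc} and \eqref{crude} give $\alpha O_\alpha\le C\alpha n+C\alpha^{-1/2}\rho(Mr_n)$. Taking $n=\lceil\eta/\alpha\rceil$ shows that $\limsup\alpha O_\alpha\le C\eta$ for every $\eta>0$.
\end{proof}

\subsection{Ergodic BSDEs with general L\'evy noise}

\begin{theorem}\label{Tgen}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}[(i)]
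\item If $\rho(r)=o\big((\log1/r)^{-1/2}\big)$ as $r\to0$, then $f$ has an ergodic value.
\item If $\int_0^1\rho(r)r^{-1}dr<\infty$, then the EBSDE is solvable. One can take $Y_t=v(t,X_t)$, where $v$ is $T^*$-periodic and $|v(t,x)|\le C+\|x\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $r_n=e^{-\mu n}$, so that $\sqrt n\rho(Mr_n)\to0$. Apply \eqref{step} with $\|x-y\|\le r_n$ and $t-s=n+t_0$. The entropy in \eqref{ent2} tends to zero, so $\pi\ge2/3$ for all $n\ge n_0$, say. Hence
\[
\frac{\Gamma(r_{2n})}{2n}\le\frac34\,\frac{\Gamma(r_n)}n+C,\qquad n\ge n_0.
\]
Thus $\Gamma(r_n)=O(n)$ along $n=2^in_0$, and by monotonicity for all $n$. Proposition \ref{Pcrit} applies.

(ii) By \eqref{mom}, $S_\alpha\le O_\alpha+C$. The Dini condition gives $\Omega_\alpha(r)\le\Omega_0(r)\to0$ as $r\to0$. Choose $s,x,y$ with $\|x-y\|\le r$ and $d^+(s,x)+d^-(s,y)\le\Gamma(r)+1$. Then $\|x\|\le2\Gamma(r)+C$, and \eqref{osc} and \eqref{fine} give
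\[
O_\alpha\le\Gamma(r)+1+C\big(1+O_\alpha+\Gamma(r)\big)\Omega_0(r).
\]
Fixing $r$ with $C\Omega_0(r)\le1/2$ shows that $O_\alpha$ is bounded.

The functions $w^\alpha=v^\alpha-\underline v$ therefore satisfy $|w^\alpha|\le C+\|x\|$. By \eqref{fine} they are equicontinuous in $x$ on bounded sets. Along a sequence $\alpha\to0$, then, $w^\alpha(0,\cdot)$ converges pointwise and $\alpha\underline v$ tends to some $\lambda$. On $[s,kT^*]$, the process $w^\alpha(t,X^{s,x}_t)$ solves the BSDE with driver $f-\alpha\underline v-\alpha w^\alpha$ and terminal value $w^\alpha(0,X^{s,x}_{kT^*})$. These data converge in $L^2$. By stability the solutions converge, for every $s,x,k$, to a solution of \eqref{EBSDE}. In particular $w^\alpha$ converges everywhere to the required function $v$.
\end{proof}

\begin{remark}
The Dini condition cannot be weakened among concave moduli. For the heat equation with $L=0$, $F=0$ and $f=\rho(|x_1|)$, we have $u_T(e_1)-u_T(0)=\int_0^T\rho(e^{-t})dt$. By Remark \ref{Rsolv}, solvability forces this to be bounded.
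\end{remark}

\subsection{Wiener noise}

For constant $A$, put $Q_t=\int_0^te^{uA}Qe^{uA^*}du$ for $t\le\infty$. The next hypothesis says that the semigroup is eventually a strict contraction of the Cameron--Martin space of the invariant law, as in \cite{CG}.

\begin{theorem}\label{Twiener}
Let $\nu=0$, $G=I$ and $A$ be constant. Suppose that
\begin{equation}\label{gap}
e^{t_1A}Q_\infty e^{t_1A^*}\le\tfrac14Q_\infty\quad\text{for some }t_1>0.
\end{equation}
Then every driver satisfying Assumption \ref{A2} has an ergodic value, whatever its modulus. For the heat equation, \eqref{gap} holds for every trace-class $Q$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Let $H_0=Q_\infty^{1/2}H$, with its Cameron--Martin norm $\|\cdot\|_0$. Condition \eqref{gap} implies $Q_{t_1}\ge\frac34Q_\infty$. The comparison theorem for operator ranges \cite[Appendix B]{DZ} now gives three facts:
\begin{enumerate}[(a)]
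\item $\|e^{t_1A}h\|_0\le\frac12\|h\|_0$ for $h\in H_0$;
\item $\|\int_0^te^{(t-u)A}Q^{1/2}k_u\,du\|_0\le\|k\|_{L^2}$ for all $t$ and $k$;
\item each $h\in H_0$ is such an integral, with $t=t_1$ and $\|k\|_{L^2}\le2\|h\|_0$.
\end{enumerate}
In the spirit of the weighted seminorms of \cite{HM}, define
\begin{gather*}
\omega=\sup_{t,\,x,\,h\in H_0}\{v^\alpha(t,x)-v^\alpha(t,x+h)-\|h\|_0\},\\
\psi(t,x)=\inf_{h\in H_0}\{v^\alpha(t,x+h)+\|h\|_0\}.
\end{gather*}
Then $0\le v^\alpha-\psi\le\omega<\infty$. The function $\psi(t,\cdot)$ is bounded, upper semicontinuous and $1$-Lipschitz along $H_0$.

\textbf{Step 2.} We show that $\omega\le C$. Let $y=x+h$ and $t=s+t_1$. By (b), an admissible measure alters the Gaussian solution by a random vector of $H_0$-norm at most $K\sqrt{t_1}$. Together with (a), this gives
\[
\bE^\theta\psi(t,X_t)-\bE^{\theta'}\psi(t,X'_t)\le\tfrac12\|h\|_0+C.
\]
By (a) and (c), $X'_t$ is obtained from $X_t$ by replacing $W$ with $W+\int k\,du$, where $k$ is deterministic and $\|k\|_{L^2}\le\|h\|_0$. By Girsanov's theorem, the law of $X_t$ under $\bQ^\theta$ has entropy at most $C(1+\|h\|_0^2)$ relative to that of $X'_t$ under $\bQ^{\theta'}$. These laws thus have overlap at least $\pi(h)=\frac12\exp(-C(1+\|h\|_0^2))$. Writing $v^\alpha=\psi+(v^\alpha-\psi)$ in \eqref{drift}, we find
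\[
v^\alpha(s,x)-v^\alpha(s,y)-\|h\|_0\le C_1-\tfrac12\|h\|_0+(1-\pi(h))\,\omega.
\]
If $\|h\|_0\ge2C_1+2$, the right side is at most $\omega-1$. Otherwise $\pi(h)$ exceeds a constant $\pi_0>0$. Taking the supremum gives $\omega\le C_1/\pi_0$.

\textbf{Step 3.} By (b) and the Gaussian Poincar\'e inequality, $\psi(t+1,X^{t,x}_{t+1})$ has variance at most $1$. Hence $S_\alpha\le\omega+1\le C$. Apply \eqref{osc} and \eqref{fine} to a pair that nearly attains $\Gamma_\alpha(1)$. Such a pair is bounded by Lemma \ref{Ldouble}, so $O_\alpha\le C+C\Omega_\alpha(1)$. Since $\rho(0+)=0$, we have $\alpha\Omega_\alpha(1)\to0$, and Proposition \ref{Pcrit} applies.

\textbf{Step 4.} We verify \eqref{gap} for the heat equation. By the M\"untz distance formula \cite{BE}, the distance in $L^2(0,\infty)$ from $e^{-k^2t}$ to the span of the other $e^{-j^2t}$ is
\[
\frac1{\sqrt2\,k}\prod_{j\ne k}\frac{|j^2-k^2|}{j^2+k^2}=\frac{\pi}{\sqrt2\sinh\pi k}\ge e^{-\pi k}.
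\]
Every finite sum $p=\sum a_ke^{-k^2t}$ therefore satisfies $|a_k|\le e^{\pi k}\|p\|_{L^2(0,\infty)}$, and
\[
\|p\|_{L^2(5,\infty)}\le\sum_{k\ge1}e^{\pi k-5k^2}\|p\|_{L^2(0,\infty)}\le\tfrac12\|p\|_{L^2(0,\infty)}.
\]
Apply this to each coordinate of $Q^{1/2}e^{tA}x$, for $x$ with finitely many nonzero coordinates, and sum the squares. This proves \eqref{gap} with $t_1=5$.
\end{proof}

\subsection{Poisson kicks}

\begin{theorem}\label{Tkick}
For the kicked heat equation, every driver satisfying Assumption \ref{A2} with $\rho(r)=o\big((\log1/r)^{-1/6}\big)$ has an ergodic value.
\end{theorem}

\begin{proof}
Let $r_m=e^{-(C_*+2)m^3}$. Then $\sqrt m\rho(r_m)\to0$ and $M=1$, so by Proposition \ref{Pcrit} it suffices to show that $\Gamma(r_m)=O(m)$. Choose $s,x,y$ with $\|x-y\|\le r_m$ and $d^+(s,x)+d^-(s,y)\le\Gamma(r_m)+1$. All terms $o(1)$ below are uniform in $\alpha$ and in this choice.

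\textbf{Step 1: matching $m$ modes.} Let $T=2Km$ and $s'=s+T+1$. Define $\Phi$ as in Theorem \ref{Tmask}, measuring time from $s$. For $k\le m$, the $k$th coordinates of $X_{s'}$ and $X'_{s'}$ are
\[
e^{-k^2(T+1)}\big(y_k+b_k(\Phi_k+w_k)\big)\quad\text{and}\quad e^{-k^2(T+1)}(y_k+b_k\Phi_k),
\]
where $w_k=(x_k-y_k)/b_k$. For large $m$ we have $\|w\|\le e^{-C_*m^3}$. By \eqref{ent2}, the measures $\bQ^\theta$ and $\bQ^{\theta'}$ on $[s,s']$ have overlap $1-o(1)$.

Theorem \ref{Tmask} therefore yields a coupling of these measures under which the first $m$ coordinates agree with probability at least $\pi_*-o(1)$. With probability at least $\pi_*/2$ they agree and, in addition, neither copy has more than $3K^2m$ kicks. By \eqref{dd}, there are points $x',y'$ with the same first $m$ coordinates such that
\[
\|x'-y'\|\le Cm,\qquad d^+(s',x')+d^-(s',y')\le\frac2{\pi_*}\big(\Gamma(r_m)+Cm\big).
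\]

\textbf{Step 2: waiting.} Fix an integer $j\ge8/\pi_*$ and let $t=(C_*+3)j^3m$. We have $\|e^{uA}(x'-y')\|\le Cme^{-m^2u}$, which is at most $r_{jm}$ at $u=t$. For the pair $(x',y')$, the entropy \eqref{ent2} over $[s',s'+t]$ is at most
\[
K\int_0^t\rho\big(Cme^{-m^2u}\big)^2du\le\frac Cm+o(1)\int_{1/m}^t(m^2u)^{-1/3}du=o(1).
\]
So \eqref{step} holds with $\pi\ge1/2$ for large $m$, and gives $\Gamma(r_{jm})\le(4/\pi_*)\Gamma(r_m)+Cm$. Thus
\[
\frac{\Gamma(r_{jm})}{jm}\le\frac12\,\frac{\Gamma(r_m)}m+C.
\]
Iteration and monotonicity give $\Gamma(r_m)=O(m)$.
\end{proof}

\section{Drivers without an ergodic value}

\subsection{A hierarchy of votes}

Both examples are heat equations with $\nu$ finite and $F=\int\xi\,\nu(d\xi)$, so that the jumps enter uncompensated. The drivers are affine:
\begin{equation}\label{aff}
f(t,x,z)=\sigma_{k_0}(t,x)+\langle\gamma(t,x),z^N\rangle,\qquad
\gamma(t,x)=\gamma_*+\sum_{k\ge k_0}\gamma_k(t)\,\sigma_{k+1}(t,x).
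\end{equation}
Here $k_0$ is large, and $\sigma_k$ has values in $[-1,1]$ and is $(C/r_k)$-Lipschitz in $x$. Thus $u_T(x)$ is the expected integral of $\sigma_{k_0}$ when the jumps have intensity $(1+\gamma)\nu$. Level $k+1$ biases the jumps, and level $k$ reads this bias from the state.

For $0<a\le1$ we have $1\wedge(r/r')\le\rho_a(r)/\rho_a(r')$, because $r\log(e+1/r)$ is increasing. So $f$ has modulus a multiple of $\rho_a$ provided that
\begin{equation}\label{modulus}
\sum_k\sup_t\|\gamma_k(t)\|_{L^2(\nu)}\,\big(\log(e+1/r_{k+1})\big)^a<\infty.
\end{equation}

Fix a sign $\varsigma=\pm1$. We construct $X$ on the whole time axis, as the stochastic convolution from $-\infty$. In the intensity we replace $\sigma_k$ by
\[
\hat\sigma_k(t)=\varsigma\quad(t\le0),\qquad\hat\sigma_k(t)=\sigma_k(t,X_{t-})\quad(t>0).
\]
Since $\nu$ is finite, this can be done path by path, by thinning a Poisson measure. Probabilities in this section refer to this construction. Put $\eta=10^{-3}$. Given numbers $n_k\to\infty$, let $B_k(t)$ be the Lebesgue measure of $\{u\in[t-2n_k,t]:\hat\sigma_{k+1}(u)\ne\varsigma\}$.

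\begin{lemma}\label{Lvote}
Suppose that for both signs, all $t>0$ and all $k\ge k_0$,
\[
\bP\big(\hat\sigma_k(t)\ne\varsigma,\ B_k(t)\le\eta n_k\big)\le\delta_k,\qquad\text{where}\quad\sum_{k\ge k_0}2000^{k-k_0}\delta_k\le\frac14.
\]
Then \eqref{aff} has no ergodic value.
\end{lemma}

\begin{proof}
Fix $T$ and let $p_k=\sup_{t\le T}\bP(\hat\sigma_k(t)\ne\varsigma)$. Markov's inequality for $B_k(t)$ gives $p_k\le\delta_k+2000p_{k+1}$. As $B_k(t)\le T$, we also have $p_k\le\delta_k$ once $\eta n_k\ge T$. Hence $p_{k_0}\le1/4$, and
\[
\varsigma\,\bE u_T(X_0)=\varsigma\int_0^T\bE\hat\sigma_{k_0}(t)\,dt\ge T/2.
\]
The law of $X_0$ depends on $\varsigma$ but not on $T$. By dominated convergence, an ergodic value would satisfy both $\lambda\ge1/2$ and $\lambda\le-1/2$.
\end{proof}

\subsection{Kicks of one shape}

\begin{theorem}\label{Tsixth}
For the kicked heat equation there is an affine, $1$-periodic driver satisfying Assumption \ref{A2} which has modulus $C_a\rho_a$ for every $a<1/6$, and which has no ergodic value.
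\end{theorem}

\begin{proof}
Each level is given its own frequency. Put $\gamma_*=0$ and
\[
n_k=2^{k^2},\quad\eps_k=100^kn_k^{-1/2},\quad\chi_k(t)=\cos(2\pi n_kt),\quad\gamma_k=\eps_k\chi_k,\quad r_k=e^{-2400n_k^3}.
\]
Take $k_0$ so large that $\sum_{k\ge k_0}\eps_k\le(1\wedge\|b\|)/2$. Then $\gamma$ is admissible with $K=2$, and \eqref{modulus} holds for $a<1/6$. Below, $n=n_k$.

\textbf{Step 1: the votes.} For a history $\sN$ with ages $u_i$, let
\begin{gather*}
V_k(t,\sN)=\sum_i(1-u_i/n)^+\chi_k(t-u_i),\\
E_k^\pm(t)=\{x(\sN):\sN\in\cC_n,\ \pm V_k(t,\sN)>1\}.
\end{gather*}
Integration by parts gives $|V_k(t,\sN)-V_k(t,\sN')|\le(2\pi n+1)\int_0^n|\sN-\sN'|du$. By Theorem \ref{Tread}, the sets $E_k^+(t)$ and $E_k^-(t)$ are therefore at distance at least $r_k$. Define
\begin{gather*}
\tilde\sigma_k(t,x)=\Big(1-\frac{\dist(x,E_k^+(t))}{r_k}\Big)^+-\Big(1-\frac{\dist(x,E_k^-(t))}{r_k}\Big)^+,\\
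\sigma_k(t,x)=\int_0^1\tilde\sigma_k(t+u,e^{uA}x)\,du.
\end{gather*}
The distances are upper semicontinuous in $(t,x)$, so these functions are Borel. They are $1$-periodic, bounded by $1$ and $(2/r_k)$-Lipschitz in $x$, and $\tilde\sigma_k=\pm1$ on $E^\pm_k(t)$.

We need two further properties. First, the averaging makes $t\mapsto\sigma_k(t,X_t)$ a $2$-Lipschitz function between kicks. Second,
\begin{equation}\label{vote}
\sN\in\cC_n,\quad\varsigma V_k(t,\sN)>5\quad\Longrightarrow\quad\sigma_k(t,x(\sN))=\varsigma.
\end{equation}
Indeed, adding $u\in[0,1]$ to $t$ and to all the ages preserves $\cC_n$ and multiplies the state by $e^{uA}$. It changes $V_k$ by at most $\sN(n)/n\le4$.

\textbf{Step 2: their reliability.} Let $\sN_t$ be the history at time $t$. The intensity is at most $3/2$, so the exponential maximal inequality for a Poisson process gives $\bP(\sN_t\notin\cC_n)\le e^{-n/C}$.

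Write $\phi(u)=1-(t-u)/n$. The variable $V_k(t,\sN_t)$ is the sum of a martingale term, with second moment at most $3n/2$, and
\[
\int_{t-n}^t\phi\chi_k\Big(1+\sum_{j\ge k_0}\eps_j\chi_j\hat\sigma_{j+1}\Big)du.
\]
Suppose that $\sN_t\in\cC_n$ and $B_k(t)\le\eta n$. There are at most $4n$ kicks in $[t-n,t]$, so each $\hat\sigma_{j+1}$ has total variation at most $12n$ there. For $j\ne k$, the product $\chi_k\chi_j$ is an average of two cosines of frequency at least $n/2$. Integration by parts shows that the terms with $j\ne k$, together with $\int\phi\chi_k$, contribute at most $C$ in absolute value. The remaining term satisfies
\[
\varsigma\,\eps_k\int_{t-n}^t\phi\chi_k^2\hat\sigma_{k+1}\,du\ge\eps_k\big(n/4-C-2\eta n\big)\ge100^k\sqrt n/5.
\]
By \eqref{vote}, a wrong vote then requires the martingale term to exceed $100^k\sqrt n/10$ in absolute value. By Chebyshev's inequality we may take
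\[
\delta_k=150\cdot10^{-4k}+e^{-n_k/C}.
\]
Lemma \ref{Lvote} applies when $k_0$ is large.
\end{proof}

\subsection{Jumps of many shapes}

\begin{theorem}\label{Thalf}
There is a heat equation with $Q$ injective and $\nu$ finite, and an affine, time-independent driver satisfying Assumption \ref{A2}, such that the driver has modulus $C_a\rho_a$ for every $a<1/2$ and has no ergodic value.
\end{theorem}

\begin{proof}
This time each level is given its own modes. Split $\bN$ into consecutive blocks $I_k$, $k\ge k_0$, with $|I_k|=k^2$. Then $j\le k^3$ for $j\in I_k$. Let $n_k=2^k$. For $j\in I_k$ put $h_j=e^{-j^2n_k}$ and
\[
Qe_j=h_j^4e_j,\qquad\nu(\{e_j\})=8/n_k,\qquad\gamma(x)(e_j)=-\tfrac12(1-\eta)\big(1-\sigma_{k+1}(x)\big),
\]
with $\nu$ having no other mass. This is of the form \eqref{aff}, with $K=1/\eta$ and $\|\gamma_k\|\le Ck2^{-k/2}$.

Let $g$ equal $-1$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$, and be affine in between. Let $\sigma_k(x)$ be the truncation to $[-1,1]$ of
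\[
\frac3{k^2}\sum_{j\in I_k}g(x_j/h_j).
\]
We may take $r_k=\exp(-k^62^k)$, so \eqref{modulus} holds for $a<1/2$.

Condition on the noise driving the blocks $I_l$ with $l>k$. This determines $\hat\sigma_{k+1}$, and leaves the coordinates in $I_k$ independent, with Poisson jumps of a common intensity. Suppose that $B_k(t)\le\eta n_k$, and let $j\in I_k$. The Wiener part and the jumps older than $2n_k$ together contribute at most $2h_j^2$ in mean absolute value to the $j$th coordinate of $X_t$. So their contribution exceeds $h_j/3$ in absolute value with probability at most $6h_j$.

If $\varsigma=1$, a jump occurs in $[t-n_k,t]$ with probability at least $1-e^{-8(1-\eta)}$, and it contributes at least $h_j$. If $\varsigma=-1$, the probability of a jump in $[t-2n_k,t]$ is at most $24\eta$. In both cases the $j$th summand differs from $\varsigma$ with probability at most $1/6$.

We have $\sigma_k=\varsigma$ unless more than a third of the summands differ from $\varsigma$. By Hoeffding's inequality we may take $\delta_k=e^{-k^2/18}$. Lemma \ref{Lvote} applies when $k_0$ is large.
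\end{proof}

Theorems \ref{Tgen}--\ref{Thalf} establish the table in the introduction.

\begin{remark}
By Remark \ref{Rsolv}, the EBSDE is not solvable in either example. The second has $G=I$ and a Wiener part of full support. So full support cannot replace the property used in the coupling argument of \cite[Section 3.2]{CF}, that every bounded $H$-valued drift can be removed by a change of measure. That property holds for the cylindrical noise of \cite{DHT}, and in finite dimensions when $Q$ is invertible.
\end{remark}

\begin{remark}
We do not decide the borderline cases in which $\rho$ is a fixed multiple of $\rho_{1/6}$ or $\rho_{1/2}$. The example of Theorem \ref{Tsixth} uses periodic time dependence in the driver, and we have not shown that the exponent $1/6$ is also sharp among time-independent drivers.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BCJO} N.~Berger, D.~Conache, A.~Johansson and A.~\"Oberg. Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891, 2023.

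\bibitem{BHS} N.~Berger, C.~Hoffman and V.~Sidoravicius. Nonuniqueness for specifications in $\ell^{2+\epsilon}$. arXiv:math/0312344, 2003.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{BK} M.~Bramson and S.~Kalikow. Nonuniqueness in $g$-functions. \emph{Israel J. Math.}, 84:153--160, 1993.

\bibitem{CG} A.~Chojnowska-Michalik and B.~Goldys. Nonsymmetric Ornstein--Uhlenbeck semigroup as second quantized operator. \emph{J. Math. Kyoto Univ.}, 36, 1996.

\bibitem{CE} S.~N. Cohen and R.~J. Elliott. \emph{Stochastic Calculus and Applications}. Birkh\"auser, second edition, 2015.

\bibitem{CF} S.~N. Cohen and V.~Fedyashov. Ergodic BSDEs with jumps and time dependence. arXiv:1406.4329, 2014.

\bibitem{DZ} G.~Da Prato and J.~Zabczyk. \emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press, 1992.

\bibitem{DHT} A.~Debussche, Y.~Hu and G.~Tessitore. Ergodic BSDEs under weak dissipative assumptions. \emph{Stochastic Process. Appl.}, 121:407--426, 2011.

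\bibitem{FHT} M.~Fuhrman, Y.~Hu and G.~Tessitore. Ergodic BSDEs and optimal ergodic control in Banach spaces. \emph{SIAM J. Control Optim.}, 48:1542--1566, 2009.

\bibitem{GT} G.~Guatteri and G.~Tessitore. Ergodic BSDEs with multiplicative and degenerate noise. \emph{SIAM J. Control Optim.}, 58, 2020.

\bibitem{HM} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.

\bibitem{JOP} A.~Johansson, A.~\"Oberg and M.~Pollicott. Unique Bernoulli $g$-measures. \emph{J. Eur. Math. Soc.}, 14, 2012. arXiv:1004.0650.

\bibitem{KS} S.~Kuksin and A.~Shirikyan. A coupling approach to randomly forced nonlinear PDE's. I. \emph{Comm. Math. Phys.}, 221, 2001.

\bibitem{Ku} A.~M. Kulik. Exponential ergodicity of the solutions to SDE's with a jump noise. \emph{Stochastic Process. Appl.}, 119, 2009.

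\bibitem{LLT} X.~Lin, M.~Lise and N.~Touzi. Path-dependent ergodic optimal control and backward stochastic differential equations. arXiv:2606.06757, 2026.

\bibitem{Qi} H.~Qian. Poisson equations under sharp Dini conditions and limit theorems for multiscale degenerate diffusions. arXiv:2612.21137, 2026.

\bibitem{St} \"O.~Stenflo. A note on a theorem of Karlin. \emph{Statist. Probab. Lett.}, 54, 2001.

\end{thebibliography}
\end{document}
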